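# Clarke Jacobians of Fischer–Burmeister-type SOC complementarity functions at the origin are not spectrahedral shadows in dimension five or more

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Chen gave an outer estimate for the B-subdifferential of the second-order cone (SOC) complementarity functions $\phi_\tau$, $0<\tau<4$, a class that contains the Fischer–Burmeister function. We study how far this estimate can be sharpened on a cone of dimension $l$. We first compute the B-subdifferential exactly at every point. Away from the origin its convex hull, the Clarke Jacobian, is a point or an ellipsoid. At the origin the Clarke Jacobian is SOC representable only for $l\le2$, and some of its elements are not convex combinations of fewer than $(l-1)(l-2)/6$ elements of the B-subdifferential. Our main result is that, for $l\ge5$, it cannot be described by linear matrix inequalities of any finite size, even with auxiliary variables. The same holds for the Clarke Jacobian of the Newton system at the solution of a strongly monotone affine problem in ten variables. Semidefinite representability for $l=3,4$ remains open.

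**Key words.** Second-order cone, complementarity, B-subdifferential, Clarke Jacobian, spectrahedral shadow, sum of squares.

## 1 Introduction

Let $F,G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The *second-order cone complementarity problem (SOCCP)* asks for $\zeta\in\mathbb R^n$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0, \tag{1}$$

where $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ and $\mathcal K^l:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}\mid x_1\ge\|x_2\|\}$.

Smoothing methods [7] and nonsmooth Newton methods [9, 16, 17] treat (1) as a system of equations. Pan and Chen [17] build this system from the functions

$$\phi_\tau(x,y):=\left[(x-y)^2+\tau(x\circ y)\right]^{1/2}-(x+y),\qquad 0<\tau<4, \tag{2}$$

where products and square roots are those of the Jordan algebra of $\mathcal K^l$. The scalar case is due to Kanzow and Kleinmichel [10]. The value $\tau=2$ gives the Fischer–Burmeister (FB) function, and the excluded value $\tau=0$ gives a multiple of the natural residual $\phi_{\rm NR}(x,y)=x-[x-y]_+$. Problem (1) becomes

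$$\Phi_\tau(\zeta):=\big(\phi_\tau(F_i(\zeta),G_i(\zeta))\big)_{i=1}^m=0 .$$

The local analysis of these methods rests on properties shared by all elements of the B-subdifferential $\partial_B\phi_\tau$, or of its convex hull, the Clarke Jacobian $\partial\phi_\tau$. For $\phi_{\rm NR}$ the B-subdifferential is known exactly [9, 14], and a description of its convex hull by small linear matrix inequalities follows easily (Remark 5.1).

For $\phi_\tau$, Proposition 3.2 of [17], which extends [16], gives a family of matrices containing the B-subdifferential. At the origin this inclusion is strict: for example, the family contains the zero matrix. Pan, Bi and Chen [15] later characterized nonsingularity of the Clarke Jacobian of the FB system at local solutions of second-order cone programs satisfying Robinson's constraint qualification. We know of no earlier exact description of $\partial\phi_\tau(0,0)$ for $l\ge3$, and of no result on its representability.

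In this paper we show that the estimate of [17] can be replaced by an equality, but that no semidefinite description of its convex hull is possible in general. For every $\tau\in(0,4)$ we prove the following.

- The set $\partial_B\phi_\tau(0,0)$ is an explicit image of the product of a disc and a sphere when $l\ge2$. At any other point, $\partial\phi_\tau$ is a point or an ellipsoid. The set $\partial\phi_\tau(0,0)$ is SOC representable if and only if $l\le2$ (Section 3).
- The number of elements of $\partial_B\phi_\tau(0,0)$ needed to generate an element of $\partial\phi_\tau(0,0)$ is of order $l^2$ in the worst case (Section 4). For $\phi_{\rm NR}$ it is at most $2l+2$.
- For $l\ge5$, the set $\partial\phi_\tau(0,0)$ is not a spectrahedral shadow (Section 5).

Convex semialgebraic sets that are not spectrahedral shadows were first found by Scheiderer [18]. Later examples include sets of separable states [6] and copositive cones [3], and a recent preprint [13] announces examples among hyperbolicity cones. We use Scheiderer's sum-of-squares obstruction, in the analytic form given by Fawzi [6], with a weighted rescaling. The new ingredients are the parametrization of the Jacobians and a face of $\partial\phi_\tau(0,0)$ to which the obstruction applies.

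As for notation, $I$ is an identity matrix, $M\succeq O$ means that $M$ is symmetric positive semidefinite, and $[\,\cdot\,]_+$ is the projection onto $\mathcal K^l$. We write $\mathbb D$ for the closed unit disc in the $(a,b)$-plane and $\mathcal P_j$ for the real polynomials in $(a,b)$ of degree at most $j$. We identify $\mathbb R^2$ with $\mathbb C$ when convenient. The imaginary unit is $\mathrm i$, and $\langle\cdot,\cdot\rangle$ always denotes the real inner product.

## 2 Preliminaries

For $x=(x_1,x_2)$ and $y=(y_1,y_2)$ in $\mathbb R\times\mathbb R^{l-1}$, put

$$x\circ y:=L_xy,\qquad L_x:=\begin{pmatrix}x_1&x_2^T\\x_2&x_1I\end{pmatrix},\qquad \det(x):=x_1^2-\|x_2\|^2,\qquad e:=(1,0).$$

Each element of $\mathcal K^l$ has a unique square root in $\mathcal K^l$, and $L_x$ is invertible for $x\in{\rm int}(\mathcal K^l)$; see [7]. For a locally Lipschitz map $H$, the set $\partial_BH(w)$ consists of the limits of Jacobians $H'(w^k)$ at points of differentiability $w^k\to w$. Its convex hull is the Clarke Jacobian $\partial H(w)$ [4].

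Define

$$z(x,y):=(x^2+y^2)^{1/2},\qquad T_\tau(x,y):=\Big(x+\tfrac{\tau-2}{2}\,y,\ \tfrac{\sqrt{\tau(4-\tau)}}{2}\,y\Big).$$

As observed in [17], $\phi_\tau(x,y)=z(T_\tau(x,y))-x-y$. Since $T_\tau$ is linear and invertible,

$$\partial_B\phi_\tau(x,y)=\partial_Bz(T_\tau(x,y))\,T_\tau-[\,I\ \ I\,]. \tag{3}$$

It therefore suffices to study $z$. We write

$$\mathcal B_l:=\partial_Bz(0,0),\qquad \mathcal C_l:={\rm conv}\,\mathcal B_l .$$

The map $z$ is Lipschitz continuous [17, Proposition 3.1] and positively homogeneous. Hence $\mathcal B_l$ is the closure of the set of all its Jacobians.

**Lemma 2.1** [17, Lemmas 2.1 and 2.2] *The map $z$ is differentiable at $(x,y)$ exactly when $x^2+y^2\in{\rm int}(\mathcal K^l)$. It is continuously differentiable there, with $z'(x,y)=L_z^{-1}[\,L_x\ \ L_y\,]$. Every other nonzero point has the form $x=x_1(1,\bar w)$, $y=y_1(1,\bar w)$ with $\|\bar w\|=1$.*

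**Definition 2.1** *A set is a spectrahedral shadow if it is an affine image of $\{w\in\mathbb R^N\mid M(w)\succeq O\}$ for some $N$ and some affine map $M$ into the real symmetric matrices of some finite order. It is SOC representable if the same holds with $M(w)\succeq O$ replaced by membership of an affine function of $w$ in a finite product of second-order cones.*

Both classes are closed under affine images and under intersections with affine subspaces, so they pass to exposed faces. By conic duality, they also pass from a set to the cone of affine functions that are nonnegative on it; see [8, 12].

The next result is the case of one variable and degree four of a theorem of Averkov, which builds on Fawzi [5].

**Lemma 2.2** [1] *The cone of nonnegative univariate polynomials of degree at most four is not SOC representable.*

We also need a known link between spectrahedral shadows and sums of squares [6, 8, 18]. We include its short proof.

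**Lemma 2.3** *Let $\Gamma:\mathbb D\to\mathbb R^N$ be semialgebraic, and suppose that ${\rm conv}\,\Gamma(\mathbb D)$ is a spectrahedral shadow. Then there is a finite-dimensional space $\mathcal G$ of semialgebraic functions on $\mathbb D$ with the following property: if $h$ is affine and $h(\Gamma(\cdot))\ge0$ on $\mathbb D$, then $h(\Gamma(\cdot))$ is a sum of squares of elements of $\mathcal G$.*

**Proof.** Write the convex hull as $\pi(\{w\mid M(w)\succeq O\})$ with $\pi$ affine. Restrict $w$ to the affine hull of the feasible set and delete the common kernel of the matrices $M(w)$. The matrix inequality is then strictly feasible. By semidefinite duality, for each $h$ as in the statement there are $Z\succeq O$ and $c\ge0$ with

$$h(\pi(w))={\rm tr}(ZM(w))+c\qquad\text{for all }w.$$

Choose a semialgebraic map $w(\cdot)$ on $\mathbb D$ with $M(w(\cdot))\succeq O$ and $\pi(w(\cdot))=\Gamma(\cdot)$. Since ${\rm tr}(ZM)=\|Z^{1/2}M^{1/2}\|_F^2$, we may take for $\mathcal G$ the span of $1$ and the entries of $M(w(\cdot))^{1/2}$. $\square$

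## 3 The B-subdifferential of the function $\phi_\tau$

Let $l\ge2$. We parametrize the Jacobians of $z$ by the compact set

$$\Omega:=\{(a,b,p,q)\mid (a,b)\in\mathbb D,\ \ p,q\in\mathbb R^{l-1},\ \ \|p\|^2+\|q\|^2=1\}.$$

For a point of $\Omega$ put

$$u:=ap+bq,\qquad v:=aq-bp,\qquad s:=\sqrt{1-\|v\|^2},\qquad t:=\frac{(u^Tp)q-(u^Tq)p}{s}, \tag{4}$$

with $t:=0$ if $s=0$. Since $\|u\|^2+\|v\|^2=a^2+b^2$, we have

$$s^2-\|u\|^2=1-a^2-b^2\ge0. \tag{5}$$

Define $V(a,b,p,q):=[\,V_1\ \ V_2\,]$ by

$$V_1:=\begin{pmatrix}a-u^Tp&sp^T\\ sp+bt&aI-up^T\end{pmatrix},\qquad V_2:=\begin{pmatrix}b-u^Tq&sq^T\\ sq-at&bI-uq^T\end{pmatrix}. \tag{6}$$

From $\|u\|^2=a\,u^Tp+b\,u^Tq$ we obtain

$$s\,bt=(u^Tp)u-\|u\|^2p,\qquad -s\,at=(u^Tq)u-\|u\|^2q. \tag{7}$$

By (5) and (7), $\|at\|\le s$ and $\|bt\|\le s$. Thus $V$ is continuous on $\Omega$.

**Proposition 3.1** *Let $l\ge2$.*

**(a)** *$\mathcal B_l=V(\Omega)$.*

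**(b)** *Let $x=x_1(1,\bar w)$ and $y=y_1(1,\bar w)$, where $\|\bar w\|=1$ and $(x_1,y_1)\ne0$. Put $(a,b):=(x_1,y_1)/\sqrt{x_1^2+y_1^2}$. Then $\partial_Bz(x,y)$ consists exactly of the matrices*

$$\left[\ aI+\begin{pmatrix}1\\-\bar w\end{pmatrix}\big(-\bar w^T\hat p,\ \hat p^T\big)\qquad bI+\begin{pmatrix}1\\-\bar w\end{pmatrix}\big(-\bar w^T\hat q,\ \hat q^T\big)\ \right], \tag{8}$$

*where $\hat p=a\sigma\bar w-b\omega$, $\hat q=b\sigma\bar w+a\omega$, and $(\sigma,\omega)\in\mathbb R\times\mathbb R^{l-1}$ runs over the sphere $\sigma^2+\|\omega\|^2=\sigma$. In particular, $\partial z(x,y)$ is a solid ellipsoid of dimension $l$.*

**Proof.** We begin with an identity. Take any $z=(z_1,z_2)$ with $z_1>0$, any scalars $a,b$, and any $\tilde p,\tilde q\in\mathbb R^{l-1}$. Put

$$x=az+(0,\tilde p),\qquad y=bz+(0,\tilde q),\qquad \delta=1-a^2-b^2. \tag{9}$$

Using $z^2=2z\circ(0,z_2)+\det(z)e$, we find

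$$x^2+y^2-z^2=2z\circ(0,\ a\tilde p+b\tilde q-\delta z_2)+\big(\|\tilde p\|^2+\|\tilde q\|^2-\delta\det(z)\big)e .$$

Hence $x^2+y^2=z^2$ if and only if

$$a\tilde p+b\tilde q=\delta z_2,\qquad \|\tilde p\|^2+\|\tilde q\|^2=\delta\det(z). \tag{10}$$

(a) Take a point of $\Omega$ with $\delta>0$. Set $z=(s,u)$ and $(\tilde p,\tilde q)=\delta(p,q)$. By (5), $z\in{\rm int}(\mathcal K^l)$ and $\det(z)=\delta$. So (10) holds, and $z=z(x,y)$ for the point $(x,y)$ in (9). By (7) and $u^Tt=0$,

$$L_zV_1=\begin{pmatrix}as&(au+\delta p)^T\\ au+\delta p&asI\end{pmatrix}=L_x,$$

and likewise $L_zV_2=L_y$. Thus $V=z'(x,y)$. Such points are dense in $\Omega$, so $V(\Omega)\subseteq\mathcal B_l$.

Conversely, let $z=z(x,y)\in{\rm int}(\mathcal K^l)$. Write $(x,y)$ in the form (9), with $(a,b)=(x_1,y_1)/z_1$. Then (10) holds, so $\delta\ge0$.

If $\delta>0$, multiply $(x,y)$ by a positive number so that $\det(z)=\delta$. This changes neither $(a,b)$ nor the Jacobian. By (10), the vector $(p,q):=(\tilde p,\tilde q)/\delta$ has norm one and $z_2=u$. Then $z_1=s$ by (5), and the computation above gives $z'(x,y)=V(a,b,p,q)$.

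If $\delta=0$, then $\tilde p=\tilde q=0$ and $z'(x,y)=[\,aI\ \ bI\,]$. This equals $V(a,b,-bv,av)$ for any unit vector $v$, and at these parameters $s=0$ and $u=0$.

Since $V(\Omega)$ is compact, (a) follows. We record that in both cases the parameters satisfy

$$(a,b)=(x_1,y_1)/z_1,\qquad u=s\,z_2/z_1. \tag{11}$$

(b) Here $z(x,y)=\sqrt{x_1^2+y_1^2}\,(1,\bar w)$. By (11) and compactness, every element of $\partial_Bz(x,y)$ has the form $V(a,b,p,q)$ with the stated $(a,b)$ and with $u=s\bar w$. As $a^2+b^2=1$, this means

$$p=as\bar w-bv,\qquad q=bs\bar w+av,\qquad s\ge0,\quad s^2+\|v\|^2=1. \tag{12}$$

Conversely, take $(p,q)$ as in (12) with $s>0$, and let $\theta\uparrow1$. The points constructed in (a) from $(\theta a,\theta b,p,q)$ converge to a positive multiple of $(x,y)$. Their Jacobians converge to $V(a,b,p,q)$, which therefore lies in $\partial_Bz(x,y)$. The case $s=0$ follows because $\partial_Bz(x,y)$ is closed.

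Finally, substituting $u=s\bar w$ in (6) and (7) gives (8) with $(\hat p,\hat q)=s(p,q)$. The pair $(\sigma,\omega)=(s^2,sv)$ covers the stated sphere. $\square$

Together with (3) and Lemma 2.1, this determines $\partial_B\phi_\tau$ at every point. To study the convex hull, we list some linear functions of $V$.

**Lemma 3.1** *Let $l\ge3$. The following functions on $\Omega$ are linear combinations of the entries of $V$:*

**(a)** *$a$ and $b$;*

**(b)** *the product of any linear function of $(s,u)$ with any linear function of $(p,q)$;*

**(c)** *the entries of $at$ and $bt$.*

**Proof.** The trace of the lower right block of $V_1$, minus the upper left entry, is $(l-2)a$. In the same way $V_2$ gives $b$. The lower right blocks then give $up^T$ and $uq^T$. The first rows give $sp$ and $sq$, and the first columns give $bt$ and $at$. $\square$

**Remark 3.1** The choice $\hat u=\hat v=e$ in [17, Proposition 3.2(c)] produces the zero matrix. Under (3), it corresponds to $[\,I\ \ \beta I\,]$ with $\beta=\sqrt{(4-\tau)/\tau}$. For $l\ge3$, the linear functions of Lemma 3.1(a) take the values $(1,\beta)\notin\mathbb D$ at this matrix. So that estimate is not even contained in $\partial\phi_\tau(0,0)$.

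**Proposition 3.2** *Let $\tau\in(0,4)$. The set $\partial\phi_\tau(0,0)$ is SOC representable if and only if $l\le2$.*

**Proof.** The set $\mathcal C_1$ is a disc. The Jordan algebra for $l=2$ is isomorphic to $\mathbb R\times\mathbb R$, so $\mathcal C_2$ is affinely isomorphic to a product of two discs.

Let $l\ge3$. We pass to an exposed face three times. First, maximize $a$. The generators that remain have $(a,b)=(1,0)$ and $u=p$. Second, minimize the upper left entry $1-\|p\|^2$ of $V_1$. This leaves $q=0$, $s=1$, $V_2=0$ and

$$V_1=\begin{pmatrix}0&p^T\\p&I-pp^T\end{pmatrix},\qquad \|p\|=1.$$

Third, minimize $\sum_{j\ge3}p_j^2$. The resulting face is affinely isomorphic to the convex hull of the curve $(\cos\theta,\sin\theta,\cos2\theta,\sin2\theta)$.

The nonnegative affine functions on this convex hull are the nonnegative trigonometric polynomials of degree at most two. The half-angle substitution identifies them linearly with the cone of Lemma 2.2. Hence $\mathcal C_l$ is not SOC representable. $\square$

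## 4 A face of the Clarke Jacobian

In this section we exhibit a face of $\mathcal C_l$ that has dimension of order $l^2$ but is generated by a surface.

Fix $k\ge1$ with $2k\le l-1$, and identify $\mathbb R^{l-1}$ with $\mathbb C^k\times\mathbb R^{l-1-2k}$. From now on we write $p=(p_1,\dots,p_k,p')$ with $p_j\in\mathbb C$, and similarly for $q,u,v,t$. With $\beta_j:=(j-1)\pi/k$, define

$$X_j:=a\cos\beta_j+b\sin\beta_j,\qquad Y_j:=-a\sin\beta_j+b\cos\beta_j\qquad(1\le j\le2k),$$

$$P_j:=p_j\cos\beta_j+q_j\sin\beta_j,\qquad Q_j:=-p_j\sin\beta_j+q_j\cos\beta_j\qquad(1\le j\le k).$$

Then, for $j\le k$,

$$u_j=X_jP_j+Y_jQ_j,\qquad v_j=X_jQ_j-Y_jP_j. \tag{13}$$

We also put

$$R:=1+a^2+b^2,\qquad \lambda:=\Big(R\sum_{j=1}^k\frac1{1+Y_j^2}\Big)^{-1/2}.$$

**Proposition 4.1** *For $(a,b)\in\mathbb D$, define $(p,q)$ by*

$$P_j=\frac{\lambda X_j}{Y_j+\mathrm i},\qquad Q_j=\lambda\quad(1\le j\le k),\qquad p'=q'=0. \tag{14}$$

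*Then $(a,b,p,q)\in\Omega$, and*

$$s=\sqrt k\,\lambda,\qquad u_j=\lambda\Big(\mathrm i+\frac R{Y_j+\mathrm i}\Big). \tag{15}$$

*Put $\Gamma(a,b):=V(a,b,p,q)$. The set $\mathcal F:={\rm conv}\,\Gamma(\mathbb D)$ is an exposed face of $\mathcal C_l$, and $\mathcal F\cap\mathcal B_l=\Gamma(\mathbb D)$.*

**Proof.** By Lemma 3.1(b),

$$h:=\sum_{j=1}^k\Big(\frac s{\sqrt k}\,{\rm Re}\,Q_j-\langle u_j,\mathrm iQ_j\rangle\Big)$$

is a linear function of $V$. By (13),

$$-\langle u_j,\mathrm iQ_j\rangle=X_j\langle Q_j,\mathrm iP_j\rangle=\langle v_j,\mathrm iP_j\rangle .$$

Both $(s,v)$ and $(p,q)$ are unit vectors. Hence, on all of $\Omega$,

$$2-2h=\sum_{j=1}^k\Big(|v_j-\mathrm iP_j|^2+\Big|Q_j-\frac s{\sqrt k}\Big|^2\Big)+\|p'\|^2+\|q'\|^2+\|v'\|^2. \tag{16}$$

In particular $h\le1$ on $\mathcal C_l$.

Suppose that $h=1$ at a point of $\Omega$. Then $p'=q'=0$ and $Q_j=s/\sqrt k$, and (13) gives $(Y_j+\mathrm i)P_j=X_jQ_j$. Therefore

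$$|P_j|^2+|Q_j|^2=\frac{s^2}{k}\cdot\frac R{1+Y_j^2}.$$

These numbers sum to one, so $s/\sqrt k=\lambda$ and (14) holds.

Conversely, (14) defines a unit vector $(p,q)$ with $v_j=\mathrm iP_j$ and $v'=0$. Hence $s^2=1-\sum_j|P_j|^2=k\lambda^2$, and the right side of (16) vanishes. The formula for $u_j$ follows from (13) and $X_j^2+Y_j^2=R-1$. Thus $h=1$ on $\mathcal B_l$ exactly at the points of $\Gamma(\mathbb D)$, which proves the remaining assertions. $\square$

Let $\mathcal A$ be the space of functions on $\mathbb D$ obtained by composing real affine functions with $\Gamma$. Then $\dim\mathcal A=\dim\mathcal F+1$.

Put $\ell_j:=Y_j+\mathrm i$ for $1\le j\le2k$, so that $X_{j+k}=-X_j$ and $\ell_{j+k}=-\overline{\ell_j}$. By Lemma 3.1(b), (14) and (15), the space $\mathcal A+\mathrm i\mathcal A$ contains

$$\lambda^2,\qquad \frac{\lambda^2X_j}{\ell_j},\qquad \frac{\lambda^2R}{\ell_j},\qquad \frac{\lambda^2RX_j}{\ell_j\ell_{j'}}\qquad(1\le j,j'\le2k). \tag{17}$$

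**Lemma 4.1** *Let $\chi:=\prod_{j=1}^k(1+Y_j^2)\big/(\lambda^2R)$. Then $\chi\mathcal A\supseteq\mathcal P_{2k-1}$.*

**Proof.** We have $\prod_{j=1}^{2k}\ell_j=(-1)^k\prod_{j=1}^k(1+Y_j^2)$. By (17), the space $\chi(\mathcal A+\mathrm i\mathcal A)$ therefore contains the polynomials

$$X_j\prod_{\nu\ne j,j'}\ell_\nu\quad(1\le j<j'\le2k),\qquad \prod_{\nu\ne j}\ell_\nu\quad(1\le j\le2k).$$

Their number is $\binom{2k}2+2k=\dim\mathcal P_{2k-1}$. It suffices to show that they are linearly independent over $\mathbb C$.

Homogenize them by writing $\ell_j=Y_j+\mathrm ic$. Any three of these linear forms are independent, because three distinct points of a circle are not collinear.

Let $(a,b,c)\in\mathbb C^3\setminus\{0\}$ be a common zero of $\ell_j$ and $\ell_{j'}$, where $j<j'$. Then $X_j\ne0$ at this point. Indeed, $X_j=0$ would give $Y_j=Y_{j'}=Y_j\cos(\beta_j-\beta_{j'})$, hence $Y_j=0$ and $(a,b,c)=0$. So exactly one of the listed polynomials is nonzero there, namely the one indexed by $(j,j')$.

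A vanishing linear combination therefore involves only the second family. Restricting it to each plane $\ell_j=0$ shows that the remaining coefficients vanish too. $\square$

**Theorem 4.1** *Let $l\ge3$ and $\tau\in(0,4)$. Let $N_l$ be the least integer such that every element of $\partial\phi_\tau(0,0)$ is a convex combination of at most $N_l$ elements of $\partial_B\phi_\tau(0,0)$. Then*

$$\frac{(l-1)(l-2)}6\le N_l\le2l^2+1 .$$

**Proof.** The upper bound is Carathéodory's theorem. For the lower bound, use (3) and take $k=\lfloor(l-1)/2\rfloor$. Since $\mathcal F$ is a face, each of its points is a convex combination of at most $N_l$ points of $\Gamma(\mathbb D)$. Such combinations form a semialgebraic set of dimension at most $3N_l-1$. By Lemma 4.1,

$$3N_l\ge\dim\mathcal F+1\ge k(2k+1)\ge\tfrac12(l-1)(l-2).\qquad\square$$

## 5 Nonexistence of semidefinite representations

We first state the obstruction that we shall use. Let $(\xi,\eta)$ be linear coordinates on the plane, and give the monomial $\xi^i\eta^j$ the *weight* $2i+3j$. Let $\mathcal W$ be the span of the monomials of weight at most $12$. These are the monomials of degree at most four, together with

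$$\xi^5,\qquad \xi^4\eta,\qquad \xi^3\eta^2,\qquad \xi^6 .$$

For a smooth function $f$ and a point $c$ of the plane, let $J_cf\in\mathcal W$ be the part of weight at most $12$ of the Taylor series of $f(c+\cdot)$.

The next lemma adapts the rescaling argument of [6, 18] to these weights. It is proved in the appendix.

**Lemma 5.1** *Let $\Gamma:\mathbb D\to\mathbb R^N$ and $\chi:\mathbb D\to(0,\infty)$ be semialgebraic. Let $\mathcal L$ be a finite-dimensional space of $C^\infty$ functions on $\mathbb R^2$, each of which agrees on $\mathbb D$ with $\chi\,h(\Gamma(\cdot))$ for some affine $h$. Suppose that*

**(a)** *$J_0:\mathcal L\to\mathcal W$ is onto;*

**(b)** *some $f_0\in\mathcal L$ is positive on $\mathbb D\setminus\{0\}$ and satisfies $J_0f_0=\xi^6+\eta^4$.*

*Then ${\rm conv}\,\Gamma(\mathbb D)$ is not a spectrahedral shadow.*

Now let $l\ge5$, and take $k=2$ in Section 4. Put

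$$A:=1+a^2,\qquad B:=1+b^2,\qquad E:=a^2-b^2 .$$

Then $(X_1,Y_1)=(a,b)$, $(X_2,Y_2)=(b,-a)$ and $\chi=AB/(\lambda^2R)$. Formulas (14) and (15) give

$$(p_1,p_2)=\lambda\Big(\frac{a(b-\mathrm i)}B,\,-1\Big),\qquad (q_1,q_2)=\lambda\Big(1,\,-\frac{b(a+\mathrm i)}A\Big),\qquad s=\sqrt2\,\lambda. \tag{18}$$

**Lemma 5.2** *The space $\chi\mathcal A$ contains the restriction to $\mathbb D$ of*

$$\mathcal L:=\mathcal P_3+\frac{ab}R\,\mathcal P_2+\frac EB\,{\rm span}\{a,ab,a^2\}+\frac EA\,{\rm span}\{b,ab,b^2\}. \tag{19}$$

**Proof.** Lemma 4.1 gives $\mathcal P_3$. The first two families in (17) give

$$\frac{AB}R,\qquad \frac{aA}R,\qquad \frac{abA}R,\qquad \frac{bB}R,\qquad \frac{abB}R .$$

We have $AB=R+a^2b^2$, $A=R-b^2$ and $B=R-a^2$. Up to sign and modulo $\mathcal P_3$, these five functions are therefore $ab/R$ times $ab$, $b$, $b^2$, $a$ and $a^2$. Together with $ab=(ab/R)R$, they give the second summand of (19).

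The last family in (17), with $j=j'=1$ and with $j=j'=2$, gives

$$aA\Big(1-\frac2B-\frac{2\mathrm ib}B\Big),\qquad bB\Big(1-\frac2A+\frac{2\mathrm ia}A\Big).$$

Take real and imaginary parts, and use $A/B=1+E/B$ and $B/A=1-E/A$. We obtain $aE/B$, $abE/B$, $bE/A$ and $abE/A$.

It remains to obtain $a^2E/B$ and $b^2E/A$. Put $W:=1/A+1/B$. From (18),

$$\|p\|^2=\lambda^2R/B,\qquad \|q\|^2=\lambda^2R/A,\qquad p^Tq=\lambda^2abW,$$

and hence

$$u^Tp=\lambda^2a\Big(RW-\frac1B\Big),\qquad u^Tq=\lambda^2b\Big(RW-\frac1A\Big).$$

Substitution in (4) yields

$$\sqrt2\,{\rm Re}\,t_1=u^Tp-\frac{ab}B\,u^Tq=\frac{\lambda^2a}B\Big(\frac RB+\frac{2b^2}A\Big).$$

The formula for ${\rm Re}\,t_2$ is obtained by interchanging $a$ and $b$. By Lemma 3.1(c), the space $\chi\mathcal A$ contains

$$\sqrt2\,\chi\,a\,{\rm Re}\,t_1=\frac{a^2A}B+\frac{2a^2b^2}R,\qquad \sqrt2\,\chi\,b\,{\rm Re}\,t_2=\frac{b^2B}A+\frac{2a^2b^2}R .$$

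Modulo the functions already found, these are $a^2E/B$ and $-b^2E/A$. $\square$

We can now prove the main result.

**Theorem 5.1** *For every $l\ge5$ and every $\tau\in(0,4)$, the Clarke Jacobian $\partial\phi_\tau(0,0)$ is not a spectrahedral shadow.*

**Proof.** By (3) and Proposition 4.1, it suffices to show that $\mathcal F$ is not a spectrahedral shadow. We verify the hypotheses of Lemma 5.1 for the space (19), in the coordinates

$$\xi:=(9/2)^{1/6}a,\qquad \eta:=a-b/2 .$$

*Step 1: $J_0$ is onto.* Order the monomials of $\mathcal W$ by ordinary degree. By triangularity, it suffices to show that in each degree the lowest-order Taylor forms of elements of $\mathcal L$ span the corresponding part of $\mathcal W$, modulo monomials of weight above $12$. Degrees up to three are covered by $\mathcal P_3$.

In degree four, the functions

$$\frac{a^3b}R,\qquad \frac{a^2b^2}R,\qquad \frac{ab^3}R,\qquad \frac{a^2E}B,\qquad \frac{b^2E}A$$

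have lowest-order forms that span all quartic forms.

In degree five, consider

$$a^2b-\frac{a^2b}R,\qquad ab^2-\frac{ab^2}R,\qquad aE-\frac{aE}B,\qquad bE-\frac{bE}A .$$

Their lowest-order forms are $ab$ times $a(a^2+b^2)$, $b(a^2+b^2)$, $bE$ and $aE$. So they span the products of $ab$ with all cubic forms. On the line $\eta=0$ we have $ab=2a^2$, so $ab$ has a nonzero coefficient of $\xi^2$. Its products with $\xi^3$, $\xi^2\eta$ and $\xi\eta^2$ therefore span $\xi^5$, $\xi^4\eta$ and $\xi^3\eta^2$ modulo multiples of $\eta^3$.

In degree six, $\mathcal L$ contains

$$\frac{a^3bE}{BR}=\frac{abE}B-\frac{abE}R,\qquad \frac{ab^3E}{AR}=\frac{abE}A-\frac{abE}R. \tag{20}$$

On $\eta=0$ we have $a^3bE=-6a^6$, so the first function has a nonzero coefficient of $\xi^6$. This proves hypothesis (a).

*Step 2: choice of $f_0$.* Define

$$f_0:=\frac1R\left[\Big(a-\frac b2\Big)^4+(a-b)^2(a+b)\Big(\frac{a^3}B+\frac{b^3}{16A}\Big)\right]. \tag{21}$$

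Since $(a-b)^2(a+b)=(a-b)E$, expansion shows that, modulo $(ab/R)\mathcal P_2$,

$$f_0\equiv\frac{a^4A}{BR}+\frac{b^4B}{16AR}-\frac{a^3bE}{BR}+\frac{ab^3E}{16AR}.$$

The last two terms lie in $\mathcal L$ by (20). So do the first two, because

$$\frac{a^4A}{BR}=\frac{a^2E}B+\frac{a^2b^2}R,\qquad \frac{b^4B}{AR}=-\frac{b^2E}A+\frac{a^2b^2}R .$$

Thus $f_0\in\mathcal L$.

Apart from $\eta^4$, all Taylor terms of $f_0$ have degree at least six. The only such monomial in $\mathcal W$ is $\xi^6$. On the line $b=2a$ we have $f_0=\frac92a^6+O(a^8)$. Hence $J_0f_0=\xi^6+\eta^4$.

*Step 3: positivity.* Let $(a,b)\in\mathbb D\setminus\{0\}$.

Case (1): $ab\ge0$. Both terms in the bracket of (21) are nonnegative. The first vanishes only for $b=2a$, and the second only for $b=a$. So $f_0>0$.

Case (2): $ab<0$. Each of $(a+b)a^3$ and $(a+b)b^3$ is at least $-a^2b^2/4$. Since $A,B\ge1$ and $|ab|\le1/2$,

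$$(a+b)\Big(\frac{a^3}B+\frac{b^3}{16A}\Big)\ge-\frac{a^2b^2}2\ge-\frac{|ab|}4 .$$

Moreover, $(a-b/2)^2=(|a|+|b|/2)^2$ is at least $2|ab|$ and at least $(a-b)^2/4$. Therefore

$$Rf_0\ge\tfrac12|ab|(a-b)^2-\tfrac14|ab|(a-b)^2>0 .$$

This proves hypothesis (b), and Lemma 5.1 completes the proof. $\square$

The theorem also rules out a semidefinite description of the valid linear inequalities, and the obstruction occurs for well-posed problems.

**Corollary 5.1** *Let $l\ge5$ and $\tau\in(0,4)$.*

**(a)** *The set of pairs $(C,c)$ such that ${\rm tr}(C^TV)\le c$ for all $V\in\partial_B\phi_\tau(0,0)$ is not a spectrahedral shadow.*

**(b)** *Consider (1) with $\mathcal K=\mathcal K^l\times\mathcal K^l$, $G(\zeta)=\zeta$ and*

$$F(\zeta_1,\zeta_2)=(\zeta_1+\zeta_2,\ \zeta_2-\zeta_1+e).$$

*The map $F$ is strongly monotone, the unique solution is $\zeta^*=0$, and $\partial\Phi_\tau(\zeta^*)$ is not a spectrahedral shadow.*

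**Proof.** (a) Otherwise the dual cone of this set would be a spectrahedral shadow. By the separation theorem, $\partial\phi_\tau(0,0)$ is affinely isomorphic to a section of that dual cone by a hyperplane. This contradicts Theorem 5.1.

(b) The symmetric part of $F'$ is $I$, and $F(0)=(0,e)\in\mathcal K$. This gives the first two claims. The second block of $\Phi_\tau$ is continuously differentiable near $0$ by Lemma 2.1. The first block is $\phi_\tau$ composed with the invertible linear map $\zeta\mapsto(\zeta_1+\zeta_2,\zeta_1)$. Hence $\partial\Phi_\tau(0)$ is affinely isomorphic to $\partial\phi_\tau(0,0)$. $\square$

**Remark 5.1** The restriction $\tau>0$ is essential in Theorems 4.1 and 5.1. For $l\ge2$, the B-subdifferential of $[\,\cdot\,]_+$ at the origin consists of $0$, $I$ and the matrices

$$\frac12\begin{pmatrix}1&\bar w^T\\ \bar w&(1+\theta)I-\theta\bar w\bar w^T\end{pmatrix},\qquad \|\bar w\|=1,\quad |\theta|\le1;$$

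see [9, 14]. Only $\theta=\pm1$ matters for the convex hull. By the rank-one decomposition of Sturm and Zhang [19], the convex hull of the pairs $(\bar w,\bar w\bar w^T)$ is

$$\Big\{(w,S)\ \Big|\ \begin{pmatrix}1&w^T\\w&S\end{pmatrix}\succeq O,\ \ {\rm tr}\,S=1\Big\},$$

and each of its points is a convex combination of at most $l$ such pairs. Thus $\partial\phi_{\rm NR}(0,0)$ is the convex hull of two points and two affine images of this compact set. It is therefore a spectrahedral shadow [12], and each of its elements is generated by at most $2l+2$ elements of $\partial_B\phi_{\rm NR}(0,0)$.

## 6 Conclusions

We replaced the outer estimate of [17] for $\partial_B\phi_\tau$ by an exact formula at every point. The convex hull is a point or an ellipsoid except at the origin. There, for every $\tau\in(0,4)$, it has no SOC representation when $l\ge3$ and no semidefinite representation when $l\ge5$. Hence, for $l\ge5$, any semidefinite model that contains the Clarke Jacobian of a block with $F_i=G_i=0$ must also contain matrices outside it. This distinguishes every member of the class (2) from the natural residual.

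These results concern exact representation. They do not exclude approximation by spectrahedral shadows, and they do not affect the computation of a single Newton matrix, for which (6) and (8) are explicit. We have not determined whether $\partial\phi_\tau(0,0)$ is a spectrahedral shadow for $l=3$ or $l=4$.

## Appendix

**Lemma A.1** *For every sufficiently small $\delta>0$, the polynomial*

$$\mu(\xi,\eta):=\xi^6+\eta^4+\eta^2-3\xi^2\eta^2+\delta$$

*is not a sum of squares of polynomials, and $\mu\ge\gamma(\xi^6+\eta^4)$ on $\mathbb R^2$ for some $\gamma>0$.*

**Proof.** The polynomial $\mu-\delta$ is a dehomogenization of Motzkin's form [11]. It is nonnegative by the arithmetic-geometric mean inequality.

If it were a sum of squares, its Newton polygon would force each squared polynomial to be a combination of $\xi^3$, $\eta^2$, $\eta$ and $\xi\eta$. The coefficient of $\xi^2\eta^2$ would then be nonnegative, which is false. Sums of squares of degree at most six form a closed cone, so $\mu$ is not a sum of squares for small $\delta$.

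Finally, $\mu\ge\delta$ everywhere. Also $\mu/(\xi^6+\eta^4)\to1$ at infinity, because the other monomials of $\mu$ have weight less than $12$. These two facts give $\gamma$. $\square$

### Proof of Lemma 5.1

Fix $\mu$ and $\gamma$ as in Lemma A.1. For $\epsilon>0$ put

$$\mu_\epsilon(\xi,\eta):=\epsilon^{12}\mu(\xi/\epsilon^2,\eta/\epsilon^3),\qquad \rho:=(\xi^6+\eta^4)^{1/12}.$$

Then $\mu_\epsilon\in\mathcal W$ and $\mu_\epsilon\ge\gamma\rho^{12}$. Moreover $\mu_\epsilon\to\xi^6+\eta^4$ as $\epsilon\to0$.

*Step 1: nonnegative functions with prescribed Taylor terms.* The map $J_c$ depends continuously on $c$. By (a), for $c$ near $0$ it has a right inverse $S_c:\mathcal W\to\mathcal L$ that is continuous in $c$. Define

$$f_{c,\epsilon}:=f_0+S_c(\mu_\epsilon-J_cf_0).$$

Then $J_cf_{c,\epsilon}=\mu_\epsilon$. By (b), $f_{c,\epsilon}\to f_0$ in $\mathcal L$ as $(c,\epsilon)\to(0,0)$.

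We have $|\xi|\le\rho^2$ and $|\eta|\le\rho^3$. Taylor's theorem therefore gives a constant $C$, independent of all small $c$ and $\epsilon$, such that

$$\big|f_{c,\epsilon}(c+(\xi,\eta))-\mu_\epsilon(\xi,\eta)\big|\le C\rho^{13}\qquad\text{for }\rho\le1. \tag{22}$$

Hence $f_{c,\epsilon}(c+(\xi,\eta))\ge0$ whenever $\rho\le\min\{1,\gamma/C\}$. For all small $c$, these points cover a fixed open neighborhood $U$ of the origin. On the compact set $\mathbb D\setminus U$, the function $f_0$ is positive and $f_{c,\epsilon}\to f_0$ uniformly. Consequently there is $\epsilon_0>0$ such that

$$f_{c,\epsilon}\ge0\ \text{ on }\mathbb D\qquad\text{whenever }\|c\|<\epsilon_0\text{ and }0<\epsilon<\epsilon_0. \tag{23}$$

*Step 2: passage to the limit.* Suppose that ${\rm conv}\,\Gamma(\mathbb D)$ is a spectrahedral shadow. Take the space given by Lemma 2.3 and multiply it by $\sqrt\chi$. We obtain a finite-dimensional space $\mathcal G$ of semialgebraic functions such that every function in (23) is, on $\mathbb D$, a sum of squares of elements of $\mathcal G$.

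A semialgebraic function on $\mathbb D$ is real analytic on a dense open subset [2]. Fix an interior point $c$ of $\mathbb D$, with $\|c\|<\epsilon_0$, near which all elements of $\mathcal G$ are analytic.

Filter the germs of $\mathcal G$ at $c$ by the lowest weight occurring in their Taylor series, and choose a basis $g_1,\dots,g_r$ adapted to this filtration. Let $\bar g_j$ be the lowest-weight part of $g_j$, and let $w_j$ be its weight. By the choice of basis, the polynomials $\bar g_1,\dots,\bar g_r$ are linearly independent. Uniformly on the square $[-1,1]^2$,

$$g^\epsilon(\xi,\eta):=\Big(\epsilon^{-w_j}g_j\big(c+(\epsilon^2\xi,\epsilon^3\eta)\big)\Big)_{j=1}^r\ \longrightarrow\ \bar g:=(\bar g_j)_{j=1}^r\qquad(\epsilon\to0).$$

For small $\epsilon$, the sum-of-squares representation of $f_{c,\epsilon}$ gives a matrix $Z_\epsilon\succeq O$ with

$$\epsilon^{-12}f_{c,\epsilon}\big(c+(\epsilon^2\xi,\epsilon^3\eta)\big)=(g^\epsilon)^TZ_\epsilon\,g^\epsilon\qquad\text{on }[-1,1]^2. \tag{24}$$

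By (22), the left side converges uniformly to $\mu$.

Integrate (24) over the square. The matrices $\int g^\epsilon(g^\epsilon)^T$ converge to $\int\bar g\bar g^T$, which is positive definite. It follows that ${\rm tr}\,Z_\epsilon$ stays bounded as $\epsilon\to0$. Along a subsequence, $Z_\epsilon\to Z\succeq O$, and (24) gives $\mu=\bar g^TZ\bar g$ on the square, hence identically. Thus $\mu$ is a sum of squares of polynomials, contrary to Lemma A.1. $\square$
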